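\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.8cm]{geometry}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\IND}{\mathbb{I}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\eps}{\epsilon}
\newcommand{\qed}{\hfill$\Box$\par\medskip}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1.}\ }
\newcommand{\pf}[1]{\par\medskip\noindent{\sc #1.}\ }

\begin{document}

\title{A Finite de Finetti Theorem without Exchangeability:\\
The Sharp Threshold for Subfamilies on a Finite Alphabet}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Any $n$ random variables with values in a fixed alphabet of size $q$,
however dependent, include $k$ whose joint law is close in relative
entropy to a mixture of i.i.d.\ laws, provided $q^k/k$ is small compared
with $\log n$. When $q^k/k$ is large compared with $\log n$ this can fail,
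even in total variation. The largest size that can be guaranteed at a fixed
accuracy is therefore $\log_q\log n+\log_q\log\log n+O(1)$. For fixed $k$
and fixed accuracy, there is also a subfamily of size polynomial in $n$
all of whose $k$-dimensional marginals are close to a single mixture.
\end{abstract}

\section{Introduction}

A sequence of random variables is {\em exchangeable} when reordering
finitely many of its terms does not change its law. By de Finetti's
theorem~\cite{dF}, an infinite exchangeable sequence on a finite alphabet
is a mixture of independent and identically distributed (i.i.d.)
sequences. For a sequence of finite length $n$, the same is approximately
true of any $k$ terms when $k/n$ is small~\cite{Dia,DF}. Gavalakis and
Kontoyiannis~\cite{GK} gave an information-theoretic proof of a result of
this kind, bounding the error in relative entropy by $5k^2\log n/(n-k)$ in
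the binary case. That approach was developed further in~\cite{BGK}, and
the optimal order for $k=o(n)$ is now known to be $k^2/n^2$;
see~\cite{JGK} and the survey~\cite{GJK}.

Mixtures of i.i.d.\ laws also arise when there is no symmetry at all.
Every infinite sequence on a finite alphabet has a subsequence that is
asymptotically such a mixture. Results of this type underlie the
subsequence principle for limit theorems; see Aldous~\cite{Ald} and Berkes
and Rosenthal~\cite{BR}. This paper answers the corresponding finite
question. Given $n$ arbitrary random variables, how many of them can be
selected so that their joint law is close to a mixture of i.i.d.\ laws?

Let $A$ be a finite alphabet of size $q\geq2$. For $A$-valued random
variables $X_1,\ldots,X_n$ on a common probability space and a vector of
indices $\bi=(i_1,\ldots,i_k)$, let $Q_\bi$ be the probability mass
function (p.m.f.) of $X_\bi=(X_{i_1},\ldots,X_{i_k})$. A {\em mixing
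measure} is a probability measure $\mu$ on the set of p.m.f.s on $A$, and
$M_{k,\mu}=\int P^k\,d\mu(P)$ is the associated mixture on $A^k$. The
relative entropy is $D(P\|Q)=\sum_xP(x)\log[P(x)/Q(x)]$, and the total
variation distance is $\|P-Q\|=\sum_x|P(x)-Q(x)|\leq2$. Logarithms are
natural unless a base is shown. The letters $C$ and $c$ denote positive
constants that depend only on $q$ and may change from line to line.

\head{Theorem 1}
{\em Let $n\geq2$ and $1\leq k\leq n$, and put
$$\rho=\frac{q^k}{k\log n}.$$

\noindent
{\rm (i)} If $\rho\leq1$, then for any $A$-valued random variables
$X_1,\ldots,X_n$ there are indices $i_1<\cdots<i_k$ and a mixing measure
$\mu$ such that
\begin{equation}\label{eq:main}
D(Q_\bi\|M_{k,\mu})\leq C\rho^{1/5}.
\end{equation}

\noindent
{\rm (ii)} If $\rho\geq2$, then there are $A$-valued random variables
$X_1,\ldots,X_n$ such that, for all $i_1<\cdots<i_k$ and every mixing
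measure $\mu$,}
\begin{equation}\label{eq:converse}
D(Q_\bi\|M_{k,\mu})\geq\frac12\log\rho-C
\qquad\mbox{and}\qquad
\|Q_\bi-M_{k,\mu}\|\geq2-\frac{C}{\log\rho}.
\end{equation}

The theorem locates the threshold to within an additive constant. Let
$$k_n=\log_q\log n+\log_q\log\log n,$$
and let $n\to\infty$. If $k-k_n\to-\infty$ then $\rho\to0$, so the error
tends to zero in relative entropy and, by Pinsker's inequality, in total
variation. If $k-k_n\to+\infty$, then every choice of $k$ variables can be
asymptotically singular to every mixture. Equivalently, for each fixed
$\eps>0$, the number of variables needed to guarantee $k$ within relative
entropy $\eps$ of a mixture is $\exp\{\Theta(q^k/k)\}$ as $k\to\infty$.

Much larger subfamilies exist if one looks only at their low-dimensional
marginals, or at a prescribed list of events.

\head{Theorem 2}
{\em Let $X_1,\ldots,X_n$ be arbitrary $A$-valued random variables, let
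$2\leq m<\sqrt n$, and put $T=\log_q(n/m^2)$. There is a mixing measure
$\mu$ with the following property. For any $L\geq1$ sets
$E_1,\ldots,E_L\subset A^m$ there is a vector $\bj$ of $m$ distinct
indices, not necessarily increasing, such that
\begin{equation}\label{eq:large}
D(Q_\bi\|M_{k,\mu})\leq\frac{6q^k+2k\log m}{T}
\end{equation}
for every $1\leq k\leq m$ and every vector $\bi$ of $k$ distinct entries
of $\bj$, and such that}
\begin{equation}\label{eq:events}
\max_{1\leq l\leq L}|Q_\bj(E_l)-M_{m,\mu}(E_l)|
\leq\Big(\frac{\log(8L)}{2T}\Big)^{1/2}.
\end{equation}

For fixed $k$ and $\eps\in(0,1]$ and all large $n$, the
bound~(\ref{eq:large}) gives $\lfloor n^{\eps/(8k\log q)}\rfloor$
variables, any $k$ of which are within relative entropy $\eps$ of the same
mixture. For binary variables and $k=2$, we show at the end of the paper
that the exponent is optimal up to a factor of order $\log(1/\eps)$ as
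$\eps\to0$. The bound~(\ref{eq:events}) is a finite analogue of the
subsequence principle. It applies to arbitrary events involving, for
instance, $n^{1/3}$ variables.

In both theorems $\mu$ is the law of a weighted empirical measure
$\sum_i\nu(i)\delta_{X_i}$. Under exchangeability uniform weights suffice,
as in~\cite{GK}; here the problem is to find the weights. The argument
in~\cite{GK} conditions on a statistic of the sample so that different
variables become nearly independent. For Theorem~1 we interchange the
roles of indices and sample points. We condition on noisy information
about a random index, so that the values of the corresponding variable at
different sample points become nearly independent. The term
$\log_q\log\log n$ comes from a second effect. Where strong dependence
survives, the noise pushes the conditional law away from the uniform
distribution, and this reduces the number of strings that matter.

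The closest finite results that we know of rest on Ramsey's theorem.
Colouring $k$-sets of indices by their approximate joint law produces a
subfamily whose increasing $k$-tuples all have nearly the same law, and
such a subfamily is close to a mixture. See Trotter and Winkler~\cite{TW},
and Dodos, Tyros and Valettas~\cite[Proposition~1.3 and Theorem~1.4]{DTV},
who also treat arrays. This route requires $n$ to be a tower of
exponentials whose height grows with $k$. Regularity lemmas~\cite{FK,BC}
and conditioning lemmas~\cite{Mon,RT} describe typical $k$-tuples without
any symmetry. They can be used to obtain bounds of doubly exponential
type, but we are not aware of an earlier result that identifies the
threshold. The polynomial size in Theorem~2 is analogous to the polynomial
bounds for indiscernible sets in stable graphs~\cite{MS}; the link between
stability and almost exchangeable sequences is explained in~\cite{BBH}.

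Two of our tools come from elsewhere. The Gaussian conditioning in
Section~2 is Eldan's stochastic localisation~\cite{Eld}, in the
information-theoretic form given by El Alaoui and Montanari~\cite{EM}. The
inequality in Section~3 is of Brascamp--Lieb type~\cite{CC}, and it
tensorises in the usual way. We obtain it from the optimality of a
maximiser, a device used for quantum de Finetti theorems in~\cite{JWX}.

\section{Proof of the threshold theorem}

Only the joint law of $X_1,\ldots,X_n$ matters, so we may take them to be
functions on a finite set $\Omega$ carrying a strictly positive p.m.f.\
$w$. We write $\int f(\omega)\,d\omega$ for $\sum_\omega w(\omega)f(\omega)$.
The symbols $\PP$ and $\EE$ are reserved for the auxiliary randomness used
in the constructions. For $u:A\to[0,\infty)$ and $x\in A^k$, put
$u^k(x)=\prod_{j=1}^ku(x_j)$. Standard facts about types and relative
entropy can be found in~\cite{CT}.

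Given a p.m.f.\ $\nu$ on $\{1,\ldots,n\}$, define, for $a\in A$ and
$\omega,\omega'\in\Omega$,
\begin{align*}
P_\omega(a)&=\nu\{i:X_i(\omega)=a\},\\
K_{\omega\omega'}(a)&=\nu\{i:X_i(\omega)=X_i(\omega')=a\},\\
\gamma(\omega,\omega')&=\max_a
\big|K_{\omega\omega'}(a)-P_\omega(a)P_{\omega'}(a)\big|,
\qquad
\Gamma=\iint\gamma(\omega,\omega')^2\,d\omega\,d\omega'.
\end{align*}
Let $\mu$ be the law of $P_\omega$ under $w$. If $\bI=(I_1,\ldots,I_k)$
has i.i.d.\ entries with law $\nu$, then $X_\bI(\omega)$ has law
$P_\omega^k$ for each $\omega$, and hence $\EE\,Q_\bI=M_{k,\mu}$. So
$\EE\,D(Q_\bI\|M_{k,\mu})$ is the mutual information between the selected
indices and the values they display.

The main contribution to this information comes from pairs of sample
points on which nearly all the variables agree. With
$\kappa=1/(16q\sqrt k)$, let
$$B_\omega=\Big\{\omega':\ \nu\{i:X_i(\omega)\neq X_i(\omega')\}\leq\kappa
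\ \mbox{ and }\ \gamma(\omega,\omega')\geq k^{-2}\Big\},
\qquad \beta(\omega)=w(B_\omega).$$
Finally, fix a letter $0\in A$, and put
$$p(\omega)=P_\omega(0),\qquad
\phi(p)=\exp\Big\{-\frac k{16}\Big(p-\frac1q\Big)^2\Big\},\qquad
\Delta=\Big[\frac1{2q},\frac3{2q}\Big].$$
We will use twice the fact that
\begin{equation}\label{eq:Delta}
p(1-p)\geq\frac1{8q}\quad\mbox{for }p\in\Delta,
\qquad
\phi(p)\leq e^{-k/(64q^2)}\quad\mbox{for }p\notin\Delta.
\end{equation}

\head{Lemma 1}
{\em For every $\nu$ and every $\eps>0$,}
\begin{align*}
\EE\,D(Q_\bI\|M_{k,\mu})\leq2\eps
&+\frac{Ck^{q+3}}{\eps}\Big(\sqrt\Gamma+q^ke^{-\kappa k}\,\Gamma\Big)\\
&+\frac{C}{\eps^{1/4}}\int\big(q^k\beta(\omega)\big)^{1/4}
\phi(p(\omega))\,d\omega.
\end{align*}

\pf{Proof}
We use two auxiliary p.m.f.s on $A^k$. The first, $R_1(x)$, is
proportional to $\max_PP^k(x)$. Each type class contributes at most 1 to
its normalising constant, so $R_1\geq(k+1)^{1-q}P^k$ for every p.m.f.\ $P$
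on $A$. Taking $P$ proportional to $\sqrt u$ shows that, for any
$u:A\to[0,\infty)$,
\begin{equation}\label{eq:R1}
\sum_x\frac{u^k(x)}{R_1(x)}\leq(k+1)^{q-1}
\Big(\sum_a\sqrt{u(a)}\Big)^{2k}.
\end{equation}
The second, $R_2(x)$, is proportional to $e^{z(x)^2}$, where
$z(x)=\sqrt k\,(\hat P_x(0)-1/q)$ and $\hat P_x$ is the type of $x$. Under
the uniform law on $A^k$, Hoeffding's inequality bounds the probability
that $z^2>s$ by $2e^{-2s}$, so $e^{z^2}$ has mean at most 3. Thus
\begin{equation}\label{eq:R2}
R_2(x)\geq\tfrac13\,q^{-k}e^{z(x)^2}.
\end{equation}

Write $M=M_{k,\mu}$ and $R=M+\eps R_1+\eps R_2$. Since $\EE\,Q_\bI=M$,
replacing $M$ by the p.m.f.\ $R/(1+2\eps)$ can only increase the expected
relative entropy. Therefore
$$\EE\,D(Q_\bI\|M)\leq2\eps+
\int\EE\log\frac{Q_\bI(X_\bI(\omega))}{R(X_\bI(\omega))}\,d\omega.$$
Fix $\omega$ and $x$ with $P_\omega^k(x)>0$. As
$Q_\bI(x)=w\{\omega':X_\bI(\omega')=x\}$, we have
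$$\EE\big[Q_\bI(x)\,\big|\,X_\bI(\omega)=x\big]
=\int\frac{K^k_{\omega\omega'}(x)}{P^k_\omega(x)}\,d\omega'
\leq M(x)+F_\omega(x)+N_\omega(x),$$
where
$$F_\omega(x)=\int_{\Omega\setminus B_\omega}
\frac{[K^k_{\omega\omega'}(x)-P^k_\omega(x)P^k_{\omega'}(x)]_+}
{P^k_\omega(x)}\,d\omega',
\qquad
N_\omega(x)=\int_{B_\omega}
\frac{K^k_{\omega\omega'}(x)}{P^k_\omega(x)}\,d\omega'.$$
Jensen's inequality, and the bound $\log(1+u+v)\leq u+4v^{1/4}$ for
$u,v\geq0$, now give
\begin{equation}\label{eq:split}
\EE\,D(Q_\bI\|M)\leq2\eps+\int\sum_xP^k_\omega(x)
\bigg[\frac{F_\omega(x)}{\eps R_1(x)}
+4\Big(\frac{N_\omega(x)}{\eps R_2(x)}\Big)^{1/4}\bigg]d\omega,
\end{equation}
with the sum restricted to the support of $P_\omega^k$.

For the term involving $F_\omega$, fix $\omega'\notin B_\omega$, write
$\gamma=\gamma(\omega,\omega')$, and consider
$$S=\sum_x\frac{[K^k_{\omega\omega'}(x)-P^k_\omega(x)P^k_{\omega'}(x)]_+}
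{R_1(x)}.$$
Suppose first that $\gamma<k^{-2}$. The function
$u=P_\omega P_{\omega'}+k^{-2}$ dominates both $K_{\omega\omega'}$ and
$P_\omega P_{\omega'}$, and these differ by at most $k^2\gamma u$.
Changing one factor at a time bounds the numerator by $k^3\gamma u^k(x)$.
Since $\sum_a\sqrt{u(a)}\leq1+q/k$, the bound~(\ref{eq:R1}) gives
$S\leq Ck^{q+2}\gamma$.

If instead $\gamma\geq k^{-2}$, then
$\sum_aK_{\omega\omega'}(a)<1-\kappa$, because $\omega'\notin B_\omega$.
So $(\sum_a\sqrt{K_{\omega\omega'}(a)})^2\leq q(1-\kappa)$,
and~(\ref{eq:R1}) with $u=K_{\omega\omega'}$ gives
$$S\leq(k+1)^{q-1}q^ke^{-\kappa k}\leq Ck^{q+3}q^ke^{-\kappa k}\gamma^2.$$
Integrating over $\omega$ and $\omega'$, and using
$\iint\gamma\leq\sqrt\Gamma$, yields the second term in the lemma.

For the term involving $N_\omega$, note that
$\sum_xP^k_\omega(x)N_\omega(x)\leq\beta(\omega)$. By~(\ref{eq:R2}) and
H\"older's inequality,
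$$\sum_xP^k_\omega(x)\Big(\frac{N_\omega(x)}{R_2(x)}\Big)^{1/4}
\leq\big(3q^k\beta(\omega)\big)^{1/4}
\Big(\sum_xP^k_\omega(x)e^{-z(x)^2/3}\Big)^{3/4}.$$
Let $\zeta=\sqrt k\,|p(\omega)-1/q|$. By Hoeffding's inequality,
$P_\omega^k\{|z|<\zeta/2\}\leq e^{-\zeta^2/2}$. The last sum is therefore
at most $2e^{-\zeta^2/12}$, and its $3/4$ power is at most
$2\phi(p(\omega))$. Substituting in~(\ref{eq:split}) completes the proof.
\qed

We now choose $\nu$ at random. Give the real functions on $\Omega\times A$
the inner product
$\langle u,v\rangle=\int\sum_au(\omega,a)v(\omega,a)\,d\omega$, and
represent $X_i$ by the unit vector
$v_i(\omega,a)=\IND\{X_i(\omega)=a\}$. Let $J$ be uniform on
$\{1,\ldots,n\}$, let $W$ be an independent standard Brownian motion in
this Euclidean space, and put
$$Y_t=tv_J+W_t,\qquad t\geq0.$$
Let $(\mathcal F_t)$ be the filtration generated by $Y$. By Bayes' rule,
the conditional law $\nu_t$ of $J$ given $\mathcal F_t$ has $\nu_t(i)$
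proportional to $\exp\langle Y_t,v_i\rangle$. A subscript $t$ will
indicate that a quantity is computed from $\nu_t$.

The first two parts of the next lemma are standard. The third is the
source of the factor $k$ in the definition of $\rho$. It says that
$p(\omega)$ is unlikely to be within order $k^{-1/2}$ of $1/q$ when $\beta(\omega)$
is large.

\head{Lemma 2}
{\em Let $T>0$, let $\sigma$ be uniform on $[0,T]$ and independent of
$(J,W)$, and take $\nu=\nu_\sigma$. Then:

\smallskip\noindent
{\rm (a)} $\EE\,\Gamma\leq1/T$.

\smallskip\noindent
{\rm (b)} $\EE\max_i\nu(i)\leq(e^T/n)^{1/2}$.

\smallskip\noindent
{\rm (c)} For every $\omega\in\Omega$ and $b>0$,}
$$\EE\big[\phi(p(\omega))\,\IND\{\beta(\omega)\geq b\}\big]
\leq\frac C{\sqrt k}\Big(1+\frac1{\sqrt{Tb}}\Big).$$

\pf{Proof}
(a) Let $\bar v_t$ and $\Sigma_t$ be the mean and the covariance operator
of $v_i$ under $\nu_t$. The innovation process
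$\tilde W_t=Y_t-\int_0^t\bar v_s\,ds$ is a Brownian motion, and It\^o's
formula gives $d\bar v_t=\Sigma_t\,d\tilde W_t$; see~\cite{Eld,EM}. By the
It\^o isometry, the Hilbert--Schmidt norm satisfies
$$\EE\int_0^T\|\Sigma_t\|_{\rm HS}^2\,dt
=\EE\langle\bar v_T,\bar v_T\rangle-\langle\bar v_0,\bar v_0\rangle\leq1.$$
The kernel of $\Sigma_t$ at $((\omega,a),(\omega',a))$ is
$K_{\omega\omega'}(a)-P_\omega(a)P_{\omega'}(a)$, computed from $\nu_t$.
Hence $\Gamma_t\leq\|\Sigma_t\|^2_{\rm HS}$, and (a) follows.

\smallskip
(b) Let $\Lambda_i=\exp\{\langle W_t,v_i\rangle-t/2\}$. Changing measure
from the law of $Y_t$ to that of $W_t$ gives
$$\EE\max_i\nu_t(i)=\frac1n\,\EE\max_i\Lambda_i
\leq\frac1n\Big(\sum_i\EE\Lambda_i^2\Big)^{1/2}
=\Big(\frac{e^t}n\Big)^{1/2}.$$

\smallskip
(c) Let $\tau$ be the first time at which $\beta_t(\omega)\geq b$. This
condition defines a closed set of weights and $\nu_t$ is continuous, so
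$\tau$ is a stopping time and $\beta_\tau(\omega)\geq b$ when
$\tau<\infty$. The expectation in (c) is at most
$$\frac1T\int_0^T\EE\big[\IND\{\tau<T\}\,\phi(p_{\tau+h}(\omega))\big]\,dh.$$
So it is enough to prove that, for each $h>0$, on the event $\{\tau<T\}$,
\begin{equation}\label{eq:anti}
\EE\big[\phi(p_{\tau+h}(\omega))\,\big|\,\mathcal F_\tau\big]
\leq\frac C{\sqrt{ks}},\qquad\mbox{where }s=\min\{1,hb\}.
\end{equation}

For the rest of the proof we condition on $\mathcal F_\tau$. Then $J$ has
law $\nu_\tau$, and the increments of $W$ after $\tau$ form a Brownian
motion independent of $J$. Let $B$ be the set $B_\omega$ at time $\tau$,
and define two functions of $J$,
$$\xi=\IND\{X_J(\omega)=0\},\qquad
U=\frac1{w(B)}\int_B\IND\{X_J(\omega')=0\}\,d\omega'.$$
Both take values in $[0,1]$, and $\EE|U-\xi|\leq\kappa$ by the definition
of $B$.

Next we isolate one scalar observation. Let $h'=s/w(B)\leq h$, let $\chi$ be
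the indicator function of $B\times\{0\}$, and put
$$y=\langle\chi,Y_{\tau+h'}-Y_\tau\rangle=sU+\sqrt s\,G,$$
where $G$ is standard normal. Let $Y'$ consist of the component of
$Y_{\tau+h'}-Y_\tau$ orthogonal to $\chi$, together with
$Y_{\tau+h}-Y_{\tau+h'}$. Then $G$ is independent of $(J,Y')$, and
$\nu_{\tau+h}$ is the law of $J$ given $(Y',y)$. By Bayes' rule,
$p_{\tau+h}(\omega)=g(y)$, where
$$g(u)=\frac{\EE[\xi\,e^{uU-sU^2/2}\,|\,Y']}{\EE[e^{uU-sU^2/2}\,|\,Y']},
\qquad u\in\mathbb R.$$
The derivative $g'(u)$ is the covariance of $\xi$ and $U$ under the tilted
conditional law, whose density with respect to the untilted one is at most
$e^{|u|+1}$. Writing $U=\xi+(U-\xi)$ and
$\kappa'=\EE[\,|U-\xi|\,|\,Y']$, we obtain
\begin{equation}\label{eq:slope}
g'(u)\geq g(u)(1-g(u))-e^{|u|+1}\kappa'.
\end{equation}

Let $V=\{u:e^{|u|+1}\kappa'\leq1/(16q)\}$. This is an interval, possibly
empty, determined by $Y'$. Since $|y|\leq1+|G|$ and $G$ is independent of
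$\kappa'$, Markov's inequality gives
$$\PP(y\notin V)\leq16q\,\EE\big[e^{|G|+2}\big]\,\EE\kappa'
\leq\frac C{\sqrt k}.$$
By~(\ref{eq:Delta}) and~(\ref{eq:slope}), $g'(u)\geq1/(16q)$ at every
$u\in V$ with $g(u)\in\Delta$. Thus on $V$ the function $g$ can only cross
a level in $\Delta$ upwards, and so it takes each such value at most once.
A change of variables gives
$$\int_{V\cap g^{-1}(\Delta)}\phi(g(u))\,du
\leq16q\int_{\mathbb R}\phi(p)\,dp\leq\frac C{\sqrt k}.$$
Given $Y'$, the variable $y$ has a density bounded by $(2\pi s)^{-1/2}$.
Using~(\ref{eq:Delta}) when $g(y)\notin\Delta$, and $\phi\leq1$ when
$y\notin V$, we conclude that
$$\EE\,\phi(g(y))\leq\frac C{\sqrt{ks}}+e^{-k/(64q^2)}+\frac C{\sqrt k}.$$
As $s\leq1$, this proves~(\ref{eq:anti}).
\qed

\pf{Proof of Theorem 1}
(i) Take $T=\frac12\log n$, so that $1/T=2\rho kq^{-k}$. Choose $\nu$ as
in Lemma~2, and then draw $\bI$ from $\nu^k$. We average the bound of
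Lemma~1 over $\nu$.

By Lemma~2(a) and Jensen's inequality,
\begin{equation}\label{eq:far}
k^{q+3}\,\EE\big[\sqrt\Gamma+q^ke^{-\kappa k}\Gamma\big]
\leq k^{q+3}\Big(\sqrt{2\rho kq^{-k}}+2\rho ke^{-\sqrt k/(16q)}\Big)
\leq C\sqrt\rho.
\end{equation}

For the last term in Lemma~1, we first claim that, for every $\nu$ and
$\omega$,
\begin{equation}\label{eq:phibeta}
\phi(p(\omega))\,\beta(\omega)\leq C\int\gamma(\omega,\omega')^2\,d\omega'.
\end{equation}
If $p(\omega)\in\Delta$ and $\omega'\in B_\omega$, then the covariance
under $\nu$ of $\IND\{X_i(\omega)=0\}$ and $\IND\{X_i(\omega')=0\}$ is at
least $p(\omega)(1-p(\omega))-\kappa\geq1/(16q)$. So $\gamma\geq1/(16q)$
on $B_\omega$, and~(\ref{eq:phibeta}) holds. If $p(\omega)\notin\Delta$,
it holds because $\gamma\geq k^{-2}$ on $B_\omega$, while
$k^4\phi(p(\omega))\leq C$ by~(\ref{eq:Delta}).

For $u>0$ let
$$H(u)=\EE\int\phi(p(\omega))\,\IND\{T\beta(\omega)\geq u^4\}\,d\omega.$$
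Clearly $H\leq1$. Lemma~2(c) gives $H(u)\leq Ck^{-1/2}(1+u^{-2})$,
and~(\ref{eq:phibeta}) with Lemma~2(a) gives $H(u)\leq Cu^{-4}$. For
$u\geq1$, the geometric mean of the last two bounds shows that
$H(u)\leq Ck^{-1/4}u^{-2}$. Hence
$$\int_0^\infty H(u)\,du\leq k^{-1/4}
+Ck^{-1/2}\int_{k^{-1/4}}^1\frac{du}{u^2}
+Ck^{-1/4}\int_1^\infty\frac{du}{u^2}\leq Ck^{-1/4},$$
and consequently
\begin{equation}\label{eq:near}
\EE\int\big(q^k\beta(\omega)\big)^{1/4}\phi(p(\omega))\,d\omega
=\Big(\frac{q^k}T\Big)^{1/4}\int_0^\infty H(u)\,du\leq C\rho^{1/4}.
\end{equation}
Substituting~(\ref{eq:far}) and~(\ref{eq:near}) in Lemma~1, with
$\eps=\rho^{1/5}$, gives
$$\EE\,D(Q_\bI\|M_{k,\mu})\leq2\eps+\frac{C\sqrt\rho}\eps
+C\Big(\frac\rho\eps\Big)^{1/4}\leq C\rho^{1/5}.$$

By Lemma~2(b), two entries of $\bI$ coincide with probability at most
$\binom k2n^{-1/4}$. If this is at most $1/2$, some outcome has distinct
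entries and satisfies~(\ref{eq:main}), with the constant doubled. The
entries can be put in increasing order because $M_{k,\mu}$ is
exchangeable. If $\binom k2n^{-1/4}>1/2$, then the assumption
$q^k\leq k\log n$ forces $n$ and $k$ to be bounded. In that case
$\rho\geq c$, and~(\ref{eq:main}) follows from the bound $k\log q$ on the
relative entropy with respect to the uniform law.

\smallskip
(ii) Put $\delta=q^2\log(12q)/\log\rho$. We may assume that $\delta\leq1$,
since otherwise~(\ref{eq:converse}) is vacuous for a suitable $C$. Let
$\Omega$ consist of $d=\lceil k\log n\rceil\leq2k\log n$ equally likely
points, and choose the $nd$ values $X_i(\omega)$ independently and
uniformly from $A$.

Let $P_*$ be the uniform p.m.f.\ on $A$, and call $x\in A^k$ {\em
balanced} if $kD(\hat P_x\|P_*)\leq\frac12\log\rho$. For a balanced string
and any $\mu$,
\begin{equation}\label{eq:balanced}
M_{k,\mu}(x)\leq\max_PP^k(x)=q^{-k}e^{kD(\hat P_x\|P_*)}
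\leq q^{-k}\sqrt\rho.
\end{equation}
Since $D(\hat P_x\|P_*)\leq q\sum_a(\hat P_x(a)-1/q)^2$, Hoeffding's
inequality shows that a uniformly chosen string is unbalanced with
probability at most $2q\rho^{-1/q^2}<1$.

For fixed $i_1<\cdots<i_k$, the $d$ strings $X_\bi(\omega)$ are
independent and uniform. The probability that at least $\delta d$ of them
are unbalanced is at most
$$2^d\big(2q\rho^{-1/q^2}\big)^{\delta d}\leq(4q)^d(12q)^{-d}=3^{-d}<n^{-k}.$$
So we can fix the values $X_i(\omega)$ in such a way that this happens for
no $\bi$.

Given $\bi$, let $E$ be the set of balanced strings among the
$X_\bi(\omega)$. Then $Q_\bi(E)\geq1-\delta$, whereas~(\ref{eq:balanced})
gives $M_{k,\mu}(E)\leq dq^{-k}\sqrt\rho\leq2/\sqrt\rho$ for every $\mu$.
Thus $\|Q_\bi-M_{k,\mu}\|\geq2(1-\delta-2/\sqrt\rho)$. By the data
processing inequality,
$$D(Q_\bi\|M_{k,\mu})\geq Q_\bi(E)\log\frac1{M_{k,\mu}(E)}-\log2
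\geq(1-\delta)\log\frac{\sqrt\rho}2-\log2.$$
Both bounds in~(\ref{eq:converse}) follow.
\qed

\section{Proof of the theorem on large subfamilies}

To control all $k$-tuples in a large subfamily we need exponential tail
bounds, and for these we choose the weights differently. The next lemma
says that, as far as Laplace transforms can tell, the random p.m.f.\
$Q_\bI$ fluctuates no more than the empirical distribution of $T$
independent draws from $M_{k,\mu}$.

\head{Lemma 3}
{\em For every $T>0$ there are a p.m.f.\ $\nu$ on $\{1,\ldots,n\}$ with
$\max_i\nu(i)\leq q^T/n$, and a mixing measure $\mu$, such that the
following hold for all $k\geq1$. If $\bI$ has law $\nu^k$, then for every
$f:A^k\to\mathbb R$,
\begin{equation}\label{eq:laplace}
\EE\exp\Big\{T\sum_xQ_\bI(x)f(x)\Big\}
\leq\Big(\sum_xM_{k,\mu}(x)e^{f(x)}\Big)^T,
\end{equation}
and moreover}
\begin{equation}\label{eq:expD}
\EE\exp\Big\{\frac T2D(Q_\bI\|M_{k,\mu})\Big\}\leq\exp\{2q^k\}.
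\end{equation}

\pf{Proof}
Among all families $P=(P_\omega)_{\omega\in\Omega}$ of p.m.f.s on $A$,
choose one that maximises the continuous function
$$Z(P)=\sum_{i=1}^n\prod_{\omega\in\Omega}
P_\omega(X_i(\omega))^{Tw(\omega)}.$$
Let $\mu$ be the law of $P_\omega$ under $w$, and let $\nu(i)$ be the
$i$th summand divided by $Z(P)$. Each summand is at most 1, and comparison
with the uniform p.m.f.s gives $Z(P)\geq nq^{-T}$. Hence
$\nu(i)\leq q^T/n$.

We claim that, for every $f:\Omega\times A^k\to\mathbb R$,
\begin{equation}\label{eq:BL}
\EE\exp\Big\{T\int f(\omega,X_\bI(\omega))\,d\omega\Big\}
\leq\exp\Big\{T\int\log\Big(\sum_xP^k_\omega(x)e^{f(\omega,x)}\Big)
d\omega\Big\}.
\end{equation}
For $k=1$ this is a rearrangement of $Z(P')\leq Z(P)$, where
$P'_\omega(a)$ is proportional to $P_\omega(a)e^{f(\omega,a)}$. For $k>1$,
condition on $I_1,\ldots,I_{k-1}$ and apply the case $k=1$ to the function
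$$(\omega,a)\mapsto
f\big(\omega,X_{I_1}(\omega),\ldots,X_{I_{k-1}}(\omega),a\big).$$
What remains is the left side of~(\ref{eq:BL}) for $k-1$ and the function
$(\omega,x)\mapsto\log\sum_aP_\omega(a)e^{f(\omega,x,a)}$, so the claim
follows by induction. Taking $f$ independent of $\omega$ and applying
Jensen's inequality gives~(\ref{eq:laplace}).

Write $M=M_{k,\mu}$. If $\nu(i)>0$ then $P_\omega(X_i(\omega))>0$ for all
$\omega$. So $Q_\bI$ is almost surely supported within the support of $M$,
and we consider only strings $x$ in that support. Let
$$\psi_x(u)=u\log\frac u{M(x)}-u+M(x),\qquad u\geq0,$$
so that $D(Q_\bI\|M)=\sum_x\psi_x(Q_\bI(x))$. The function $\psi_x$
decreases to zero on $[0,M(x)]$ and increases thereafter. Define the
integer $S_x$ to have absolute value $\lfloor T\psi_x(Q_\bI(x))\rfloor$
and the sign of $Q_\bI(x)-M(x)$.

Fix a possible value $(s_x)$ of the vector $(S_x)$. Let $u_x$ be the
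solution of $T\psi_x(u_x)=|s_x|$ on the side of $M(x)$ indicated by the
sign of $s_x$, and put $f(x)=\log(u_x/M(x))$. If $u_x=0$, then
$f(x)=-\infty$ is understood as a limit. On the event that $S_x=s_x$ for
all $x$, each $u_x$ lies between $M(x)$ and $Q_\bI(x)$, so
$Q_\bI(x)f(x)\geq u_xf(x)$. By Markov's inequality,~(\ref{eq:laplace}),
and the bound $v\leq e^{v-1}$, this event has probability at most
$$\exp\Big\{-T\sum_xu_xf(x)+T\sum_x\big(u_x-M(x)\big)\Big\}
=\exp\Big\{-\sum_x|s_x|\Big\}.$$
On the same event, $TD(Q_\bI\|M)\leq\sum_x(|s_x|+1)$. Summing over
$(s_x)$ bounds the left side of~(\ref{eq:expD}) by
$$\Big(e^{1/2}\sum_{s\in\mathbb Z}e^{-|s|/2}\Big)^{q^k}\leq7^{q^k}
\leq\exp\{2q^k\},$$
as required.
\qed

\pf{Proof of Theorem 2}
Apply Lemma~3 with $T=\log_q(n/m^2)$, and draw $\bj$ from $\nu^m$. Two of
its entries coincide with probability at most $\binom m2q^T/n<1/2$.

For a fixed set of $k$ positions in $\bj$, with entries $\bi$, Markov's
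inequality and~(\ref{eq:expD}) give
$$\PP\big(TD(Q_\bi\|M_{k,\mu})>4q^k+2k\log m+4\big)\leq e^{-2}m^{-k}.$$
The sum of these probabilities over all $k$ and all sets of positions is
at most $e^{-2}\sum_{k\geq1}1/k!<1/4$. The order of the entries of $\bi$
does not affect the relative entropy, and $4q^k+4\leq6q^k$.
So~(\ref{eq:large}) fails with probability less than $1/4$.

Finally, apply~(\ref{eq:laplace}) with $k=m$ and
$f=\lambda(\IND_{E_l}-M_{m,\mu}(E_l))$, for $\lambda\in\mathbb R$. By
Hoeffding's lemma the right side is at most $e^{T\lambda^2/8}$, so
$$\PP\big(|Q_\bj(E_l)-M_{m,\mu}(E_l)|>u\big)\leq2e^{-2Tu^2},\qquad u>0.$$
Hence~(\ref{eq:events}) fails with probability at most $1/4$. The three
failure probabilities sum to less than 1, so a suitable $\bj$ exists.
\qed

\head{Remarks}
To see how far~(\ref{eq:large}) is from optimal, take $A=\{-1,1\}$ and let
$\Omega$ consist of $d=\lceil16\log n\rceil$ equally likely points. By
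Hoeffding's inequality, a random choice gives variables with
$r_{ij}:=\int X_iX_j\,d\omega\leq1/2$ for all $i\neq j$. Suppose that all
pairs from some subfamily of size $m\geq2(d+1)$ are within relative
entropy $\eps\leq1/300$ of one mixture $M_{2,\mu}$, and let $r$ be the
mean of $x_1x_2$ under that mixture. Pinsker's inequality gives
$|r_{ij}-r|\leq\sqrt{2\eps}$ for these pairs, so $r\leq3/5$. The symmetric
$m\times m$ matrix $\Xi$ with entries $(r_{ij}-r)/(1-r)$ then has unit
diagonal, off-diagonal entries at most $\eta=4\sqrt\eps<1/4$ in absolute
value, and rank at most $d+1$. The inequality
$(\mathrm{tr}\,\Xi)^2\leq(d+1)\,\mathrm{tr}\,\Xi^2$ gives
$\eta^2\geq1/(2d+2)\geq1/m$. A theorem of Alon~\cite{Alon} states that a
real $m\times m$ matrix with unit diagonal and off-diagonal entries at
most $\eta$ in absolute value, where $m^{-1/2}\leq\eta<1/4$, has rank at
least $c\log m/(\eta^2\log(1/\eta))$. Therefore
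$$\eps\geq\frac c{\log n}
\qquad\mbox{and}\qquad
\eps\log\frac1\eps\geq c\,\frac{\log m}{\log n}.$$
In particular $m\leq n^{C\eps\log(1/\eps)}$, as claimed in the
Introduction.

The mixing measure in Theorem~2 has the same form as that in Theorem~1.
Indeed,~(\ref{eq:BL}) with $k=1$ is an equality at $f=0$, and comparing
derivatives there shows that $P_\omega=\sum_i\nu(i)\delta_{X_i(\omega)}$.

Theorem~1 can also be applied repeatedly, as long as at least $\sqrt n$
variables remain. If $\rho\leq1/2$ and $k\leq\sqrt n$, this divides all
but at most $\sqrt n$ of the variables into groups of size $k$, each
within relative entropy $C\rho^{1/5}$ of a mixture of i.i.d.\ laws.

The exponent $1/5$ plays no part in the location of the threshold, and we
do not claim that it is optimal. For example, Theorem~2 with $m=k\leq n^{1/3}$ gives the
bound $Ck\rho$, which is better when $\rho$ is much smaller than
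$k^{-5/4}$. The exact order of the error below the threshold is not
determined here.

\end{document}
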